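# The Optimal Dimension of Compressed Predictive States

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictive state representation (PSR) describes a partially observable system by $n$ test probabilities and a set of linear update operators. Hamilton, Milani Fard and Pineau proposed shrinking sparse PSRs by random projection, and suggested that a dimension logarithmic in $n$ should suffice. We determine the dimension that is needed. For predictions $H$ steps ahead it is $n^{H/(H+1)}$, up to logarithmic factors. Independent random projections attain this dimension on sparse systems and preserve the value of every policy. No linear model does better in general, even when the states have a single nonzero entry. This remains true if the model has unlimited precision and need only place its predictions on the correct side of a threshold. The lower bound cannot be read off the system-dynamics matrix, whose sign rank on the hard systems is at most three. We prove it by a fixed-point argument that charges the model at every time step. With a bounded number of moves, a polylogarithmic horizon already forces dimension $\Omega(n/\log^2 n)$.

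## 1. Introduction

An agent that cannot observe the state of its environment must carry a summary of the past and update it at every step. In a PSR the summary is a vector of predictions, and the update is linear up to normalization (Littman et al., 2002). The dimension of this vector governs the cost of both learning and planning.

### 1.1 From Exact to Compressed Models

The dimension of an exact PSR is the rank $n$ of the system-dynamics matrix, which is often very large. Hamilton et al. (2014) observed that in many domains only a few core tests, say $k$, can succeed after any given history. Their compressed PSR (CPSR) projects these sparse vectors to $d$ dimensions and fits linear operators there.

They argue from a one-step regression bound that $d=O(k\ln n)$ should be enough. Their multi-step bound depends on the norms of the fitted operators, which they expect to be small. This leaves open how far a sparse system can in fact be compressed, and whether random projection is the right way to do it.

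### 1.2 From Points to Dynamics

For a fixed set of points the answer is classical. A logarithmic dimension suffices (Johnson and Lindenstrauss, 1984), and random projection is optimal (Alon, 2003; Larsen and Nelson, 2017).

A dynamical model has a harder task, because one matrix must move all compressed states to their successors at once. The two standard lower-bound methods say little about this. Rank arguments examine one division of time into past and future, and a sparse system is highly compressible across each such division. Counting parameters gives about $\sqrt n$, whatever the horizon.

### 1.3 The Optimal Dimension

We show that the answer at horizon $H$ is $n^{H/(H+1)}$, up to logarithmic factors. The logarithmic dimension of the static problem thus becomes $\sqrt n$ after one step, $n^{2/3}$ after two, and nearly $n$ after $\log n$ steps.

Specifically, this paper (1) attains this dimension by random projection, (2) proves a matching lower bound on mean-square error, together with the dependence on accuracy and on the number of actions, (3) proves the same exponent with no margin or boundedness assumption, and (4) derives the consequences for planning. The third item, Theorem 4, is the main result.

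Sections 2 and 3 define the systems and models. Section 4 states the theorems and Section 5 applies them to planning. Related work is discussed in Section 6.

## 2. Predictive State Representations

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$, $e_s$ for a standard basis vector, $\mathbf 1$ for the all-ones vector, and $J=\mathbf 1\mathbf 1^\top/n$. An unmarked norm is Euclidean for vectors and Frobenius for matrices. The matrix of a permutation $a$ is $P_a$, so that $P_ae_s=e_{a(s)}$. The letters $c,C$ without subscripts denote positive absolute constants.

### 2.2 Technical Foundations

A PSR with $n$ core tests has an operator $M_\sigma\in\mathbb R^{n\times n}$ for each action-observation pair $\sigma\in\Sigma$. For a word $\omega=\sigma_1\cdots\sigma_h$, put $M_\omega=M_{\sigma_h}\cdots M_{\sigma_1}$.

Fix a finite set $\mathcal X$ of predictive states and a finite set $\mathcal Y$ of weight vectors, representing the tests or rewards of interest. The quantities to be predicted are
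$$f(r,\omega,m)=r^\top M_\omega m,\qquad m\in\mathcal X,\ r\in\mathcal Y,\ |\omega|\le H .$$

Call the system *$k$-sparse* if the vectors $M_\omega m$, the vectors $M_\omega^\top r$ and the columns of $M_\omega$ have at most $k$ nonzero entries, all in $[-1,1]$. We use only the consequence
$$\|M_\omega m\|^2\le k,\qquad \|M_\omega^\top r\|^2\le k,\qquad \|M_\omega\|^2\le kn\qquad(|\omega|\le H). \tag{1}$$
Condition (1) also holds with $k=1$ for unit vectors and Euclidean contractions.

Sparsity of the states alone would allow no useful compression. Suppose each of $n$ actions sends a random half of the states to one state and the rest to another. The one-step predictions then contain a random Boolean matrix, whose sign rank is $\Omega(n)$ (Alon et al., 1985).

### 2.3 Permutation Systems

Our lower bounds use the sparsest systems available. Let $\mathcal A$ be a set of permutations of $[n]$, called *moves*. The first observation reveals a starting state $s$. A move $a$ takes state $s$ to $a(s)$ and emits a blank observation. A *probe* at $u$ emits 1 if the current state is $u$, and 0 otherwise.

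The $n$ probes serve as core tests, so $\mathcal X=\mathcal Y=\{e_1,\dots,e_n\}$ and $M_a=P_a$. For a sequence of moves $\mathbf a$, let $\mathbf a(s)$ be the state reached from $s$. Then
$$f(u,\mathbf a,s)=\mathbb I[u=\mathbf a(s)] .$$

This system is 1-sparse. If time is cut at any point, the matrix of $f$ indexed by pasts and futures is an identity matrix with repeated rows and columns. It is therefore entrywise within $\epsilon$ of a matrix of rank $O(\epsilon^{-2}\log n)$. Its sign pattern is also that of the matrix $\frac12-(i-j)^2$, which has rank at most three.

## 3. Compressed Predictive State Representations

### 3.1 Compressed Models

A *compressed model* of dimension $d$ consists of vectors $c_m\in\mathbb R^d$, operators $C_{t,\sigma}\in\mathbb R^{d\times d}$ and readouts $y_{h,r}\in\mathbb R^d$. On a word of length $h$ it predicts
$$\hat f(r,\omega,m)=y_{h,r}^\top C_\omega c_m,\qquad C_\omega=C_{h,\sigma_h}\cdots C_{1,\sigma_1}.$$

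The parameters may depend on the system in any way. Our lower bounds therefore apply to every learning algorithm for such models, with any amount of data.

The operators may also depend on the time $t$. Stacking the $H+1$ state spaces removes this dependence at the cost of a factor $H+1$ in dimension.

### 3.2 Compression by Independent Projections

Let $\Phi_0,\dots,\Phi_H$ be $d\times n$ matrices whose entries are independent and uniform on $\{\pm1/\sqrt d\}$. The *projected model* is
$$c_m=\Phi_0m,\qquad C_{t,\sigma}=\Phi_tM_\sigma\Phi_{t-1}^\top,\qquad y_{h,r}=\Phi_hr .$$
Its predictions are unbiased, because each step has its own projection and $\mathbb E\,\Phi_t^\top\Phi_t=I$.

## 4. Theoretical Analysis of Compression

The analysis has three stages. We bound the error of the projected model, show that no model has substantially smaller error, and then replace accuracy by correctness of signs. The proofs are in the appendix.

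### 4.1 Error of Random Projections

**Theorem 1.** *Suppose (1) holds with $k\ge1$, and let $N\ge2$ bound $|\mathcal X|$, $|\mathcal Y|$ and $|\Sigma|$. For $\epsilon>0$ set*
$$d=\Big\lceil 512\,k\ln^2N\cdot n^{H/(H+1)}\,(k/\epsilon^2)^{1/(H+1)}\Big\rceil .$$
*If $d<n$, then with probability at least $1-1/N$ the projected model has error at most $\epsilon$ on every prediction of length at most $H$.*

If $d\ge n$, the exact model already has dimension at most $d$.

The exponent has a simple source. Each projection adds noise with about $n/d$ times the energy of its input. After $H+1$ projections the noise has energy $(n/d)^{H+1}$, spread over $n$ coordinates. A single coordinate remains readable while $(n/d)^{H+1}\ll n$.

### 4.2 Error of an Arbitrary Model

For a set of moves $\mathcal A$, let $\lambda$ be the least number such that
$$\Big\|\mathbb E_{a\in\mathcal A}\,P_aSP_a^\top-\frac{\operatorname{tr}S}{n-1}(I-J)\Big\|\le\lambda\|S\| \tag{2}$$
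for every symmetric $S$ with $S\mathbf 1=0$. It measures how quickly random moves mix pairs of states.

**Theorem 2.** *Let $n\ge4$ and $0\le\epsilon\le1/4$. Draw $s,u\in[n]$ and $\mathbf a\in\mathcal A^H$ uniformly and independently. If a model of dimension $d$ satisfies*
$$\mathbb E\,\hat f(\mathbf a(s),\mathbf a,s)\ge1-\epsilon\qquad\text{and}\qquad\mathbb E\big(\hat f(u,\mathbf a,s)-f(u,\mathbf a,s)\big)^2\le\epsilon^2,$$
*then*
$$d\Big(\frac d{n-1}+\lambda\Big)^H\ \ge\ \frac1{16(\epsilon+n^{-1/2})^2}.$$

Both hypotheses hold when every prediction has error at most $\epsilon$. The idea is that whatever the model knows linearly about the current state lies in a $d$-dimensional space of functions on $[n]$. A random move scrambles that space, and the next compressed state retains only a fraction $d/(n-1)+\lambda$ of the signal.

Explicit hard systems come from Lubotzky et al. (1988). Let $\ell,q\equiv1\pmod4$ be distinct primes, with $q>2\sqrt\ell$ and $\ell$ a square modulo $q$. They construct a symmetric set of $A=\ell+1$ generators of $\mathrm{PSL}_2(\mathbb F_q)$ whose Cayley graph has all nontrivial eigenvalues at most $2\sqrt\ell$ in absolute value. Let these generators act on the $n=q+1$ points of the projective line.

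**Corollary 3.** *For these systems $\lambda\le2\sqrt{A-1}/A$. If $H$ is even and $n^{-1/2}\le\epsilon\le1/4$, the least dimension of a model with error at most $\epsilon$ lies between $c\,4^{-H}d_*$ and $C\,d_*\log^2n$, where*
$$d_*=\min\Big\{\frac{A^{H/2}}{\epsilon^2},\ \Big(\frac{n^H}{\epsilon^2}\Big)^{1/(H+1)}\Big\}.$$

At a fixed even horizon, then, the better of two methods is essentially optimal. One tabulates sequences of moves, and the other is random projection.

For long horizons both methods fail. Taking $\ell=5$ in Theorem 2 gives systems with six moves on which error $1/4$, at a horizon $H=O(\log n)$, requires $d>(n-1)/5$.

### 4.3 Tracking Without a Margin

Theorem 2 constrains the raw products $C_{\mathbf a}c_s$. A CPSR, however, rescales its state after every observation, and a planner only compares values. The raw products could vary over many orders of magnitude and still lead to correct decisions. A second-moment argument cannot exclude this.

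Say that a model *tracks* a permutation system at horizon $H$ if, for all $s,u\in[n]$ and $\mathbf a\in\mathcal A^H$,
$$\hat f(u,\mathbf a,s)>0\ \text{ when }u=\mathbf a(s),\qquad \hat f(u,\mathbf a,s)<0\ \text{ otherwise.}$$

**Theorem 4.** *The following hold for all sufficiently large $n$.*

*(a) Let $\mathcal A$ consist of $n^4$ independent uniform permutations. With probability at least $1-2^{-n}$, for every $H\ge1$, every model that tracks at horizon $H$ has*
$$d\ \ge\ c\,\frac{n^{H/(H+1)}}{\log^2n}.$$

*(b) There are a set $\mathcal A$ of at most $C$ moves and a horizon $T=O(\log^4n)$ at which tracking requires $d\ge c\,n/\log^2n$.*

On the systems in part (a), Theorem 1 achieves error $1/4$ in dimension $O(n^{H/(H+1)}\log^2n)$. The two bounds therefore agree up to a factor $O(\log^4 n)$, uniformly in $H$. Adapting the parameters to the system, rescaling and unlimited precision together gain at most this factor over an oblivious random projection.

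The proof constructs positive weights under which the scores of true endpoints and the scores of essentially arbitrary endpoints have the same total. The first total is nonnegative and the second is negative.

The difficulty is circularity. The moves must be chosen to scramble a certain subspace, but this subspace depends on which moves are chosen, and one very large operator can dominate it. Kakutani's fixed-point theorem lets us choose the moves and the subspace together.

## 5. Planning with Compressed Models

The dimension in Theorem 1 depends on the accuracy only through $\epsilon^{-2/(H+1)}$. Exponentially small errors are therefore affordable, and they can be summed over all observation sequences. Let $\mathcal O$ be the set of observations.

**Corollary 5.** *In the setting of Theorem 1, suppose that $\Sigma$ contains all action-observation pairs and that the expected reward in state $m$ is $r^\top m$, with $r\in\mathcal Y$. Some model of dimension at most $3|\mathcal O|^2d$ gives the $H$-step value of every policy, from every $m\in\mathcal X$, to within $\epsilon$. A policy that is optimal in this model is $2\epsilon$-optimal in the system.*

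**Proof.** The value of a deterministic policy is a sum of at most $(H+1)|\mathcal O|^H$ terms $r^\top M_\omega m$, possibly discounted. Randomized policies are mixtures of deterministic ones. Apply Theorem 1 with accuracy $\epsilon/((H+1)|\mathcal O|^H)$, and use $(H+1)^{2/(H+1)}<3$. ∎

In the other direction, consider the normalized update used by a CPSR,
$$x\ \mapsto\ \frac{C_{ao}x}{c_\infty^\top C_{ao}x}.$$
The denominator is the predicted probability of the observation just received. After $H$ moves, offer the agent a bet on a state $u$. Accepting pays $1$ if the state is $u$ and $-1$ otherwise, and declining pays $0$.

**Corollary 6.** *Consider a $d$-dimensional normalized model that gives positive probability to the observations it receives. The bounds of Theorem 4 apply to $d$ if either of the following holds after every start and every sequence of moves of the stated length:*

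1. *The predicted success probability of each probe is strictly on the correct side of $1/2$.*
2. *For each bet, action values that are affine in the compressed state strictly prefer the correct decision.*

**Proof.** The normalized state $x$ is a positive multiple of $C_{\mathbf a}c_s$ and satisfies $c_\infty^\top x=1$. Each affine function of $x$ therefore has the sign of a fixed linear function of $C_{\mathbf a}c_s$. In both cases these linear functions are readouts that track the system. ∎

## 6. Discussion

For sparse systems, accurate prediction, policy evaluation and bare correctness of decisions have the same worst-case exponent $H/(H+1)$. Random projection attains it, so the choice of tool in Hamilton et al. (2014) was essentially optimal. The hoped-for logarithmic dimension is unattainable, already at one step. Their theorems are stated in terms of a generic regression error and the norms of the fitted operators, and are not contradicted.

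### 6.1 Practical Concerns

Theorem 1 is a statement about representation. It assumes that the operators are known and does not account for sampling error.

The lower bounds concern linear updates with linear or threshold readouts. They extend to polynomial readouts of degree $j$, with $d$ replaced by $\binom{d+j}{j}$, because the monomials of degree at most $j$ evolve linearly.

They do not extend to unrestricted readouts, such as the tree ensembles used for planning by Hamilton et al. A linear state can record the start and the moves in $O(\log n+H\log|\mathcal A|)$ coordinates and leave all the computation to the readout. Nor do they extend to nonlinear updates, which can decode the sparse state and encode its successor.

### 6.2 Related Work

The static case is treated by Alon (2003) and Larsen and Nelson (2017). Garg et al. (2026) give nearly tight bounds for linear recovery of sparse vectors, including threshold readouts. Adler and Shavit (2024) obtain square-root lower bounds for computation in superposition by counting parameters, which corresponds to $H=1$ here.

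Inserting independent sketches into a product is a known device (Dobra et al., 2002). The closest upper bound is that of Budzinskiy (2024), who analyses the same construction for tensor trains. His error bound scales with the product of the Frobenius norms of the factors. For permutation operators it requires a dimension of order $n^H$, and so gives no compression.

Kulesza et al. (2014) show that spectral learning below the true rank can incur large errors. For linear recurrent networks, Chung et al. (2026) show that affine updates cannot correct errors in the directions that separate states. Shikder et al. (2026) characterize exact tracking of groups at all lengths. The present results give the dimension needed at each finite horizon, over all linear models.

Several ingredients of the proofs are borrowed. Condition (2) is a form of tensor product expansion (Hastings and Harrow, 2009). Reweighting vectors so that none dominates is central to the sign-rank bound of Forster (2002), and the reweighting in Lemma 9 is close to that of Cohen et al. (2015). Here it is coupled with the choice of moves and repeated at every step. Counting sign patterns follows Warren (1968) and Alon et al. (1985).

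### 6.3 Future Directions

Theorem 4 shows that a small model errs on some history. It is open whether a model with no bound on its outputs must err on a constant fraction of histories. Readouts that select the largest of $n$ scores are also not covered. Finally, the logarithmic factors and the dependence on the number of moves at odd horizons remain to be determined.

## Appendix A.

### A.1 Proof of Theorem 1

Put $p=4\ln N$ and $\theta=(n\epsilon^2/k)^{1/(H+1)}$. Then $d\ge32p^2kn/\theta$, so $d<n$ implies $\theta\ge16$.

Write $\Phi_t^\top\Phi_t=I+E_t$. The matrix $E_t$ has zero diagonal, and for fixed vectors $x,y$,
$$\mathbb E(y^\top E_tx)^2=\frac1d\sum_{i<j}(x_iy_j+x_jy_i)^2\le\frac2d\|x\|^2\|y\|^2 .$$
Summing over the rows of a fixed matrix $G$ gives
$$\mathbb E\|GE_tx\|^2\le\frac2d\|G\|^2\|x\|^2. \tag{3}$$

Fix a prediction of length $h\le H$, and expand
$$\hat f=r^\top(I+E_h)M_{\sigma_h}\cdots M_{\sigma_1}(I+E_0)m=f+\sum_{\emptyset\ne S\subseteq\{0,\dots,h\}}f_S ,$$
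where $f_S$ takes $E_t$ at exactly the times $t\in S$. The term $f_S$ has a vector $M_\omega m$ at one end and a vector $M_{\omega'}^\top r$ at the other. Between consecutive factors $E_t$ it has $|S|-1$ products of operators. Applying (3) once for each $t\in S$ and using (1),
$$\mathbb Ef_S^2\le(2/d)^{|S|}\,k^2\,(kn)^{|S|-1}.$$

Each $f_S$ is a homogeneous multilinear polynomial of degree $2|S|$ in the random signs, and different sets $S$ involve different monomials. The hypercontractive inequality (O'Donnell, 2014, Chapter 9) states that a multilinear polynomial $g$ in independent signs, with coefficients $\hat g(T)$, satisfies
$$\|g\|_{L^p}^2\le\sum_T(p-1)^{|T|}\hat g(T)^2\qquad(p\ge2).$$
Hence
$$\|\hat f-f\|_{L^p}^2\le\frac kn\Big(1+\frac{2p^2kn}d\Big)^{H+1}\le\frac kn\Big(\frac\theta8\Big)^{H+1}=\epsilon^2\,8^{-(H+1)} .$$

By Markov's inequality, the error exceeds $\epsilon$ with probability at most $e^{-p(H+1)}=N^{-4(H+1)}$. There are at most $N^{H+3}$ predictions, and a union bound finishes the proof. ∎

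### A.2 Proof of Theorem 2

Let $X$ and $Y$ be the $n\times d$ matrices with rows $c_s^\top$ and $y_{H,u}^\top$. The matrix $F_{\mathbf a}=YC_{\mathbf a}X^\top$ has $(u,s)$ entry $\hat f(u,\mathbf a,s)$. Define
$$U_0=(I-J)X,\qquad U_t=\mathbb E_a\,P_aU_{t-1}C_{t,a}^\top .$$

Unrolling the recursion gives $\operatorname{tr}(U_HY^\top)=\mathbb E\langle P_{a_H}\cdots P_{a_1}-J,\ F_{\mathbf a}\rangle$. By the hypotheses,
$$\operatorname{tr}(U_HY^\top)\ge n(1-\epsilon)-n(1/n+\epsilon)\ge n/4. \tag{4}$$

Let $\Pi_t$ be the orthogonal projection onto the column space of $U_t$. It has rank at most $d$, and $\Pi_t\mathbf 1=0$. Unrolling again, now with $U_t=\Pi_tU_t$ at every step, gives
$$\operatorname{tr}(U_HY^\top)=\mathbb E\langle\Lambda_{\mathbf a},F_{\mathbf a}\rangle,\qquad\Lambda_{\mathbf a}=\Pi_HP_{a_H}\cdots\Pi_1P_{a_1}\Pi_0 . \tag{5}$$

We have $\mathbb E\|\Lambda_{\mathbf a}\|^2=\operatorname{tr}S_H$, where $S_0=\Pi_0$ and $S_t=\Pi_t\,\mathbb E_a[P_aS_{t-1}P_a^\top]\,\Pi_t$. Each $S_t$ is positive semidefinite, annihilates $\mathbf 1$ and has rank at most $d$. In particular $\operatorname{tr}S_t\le\sqrt d\,\|S_t\|$. By (2),
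$$\|S_t\|\le\frac{\operatorname{tr}S_{t-1}}{n-1}\|\Pi_t\|+\lambda\|S_{t-1}\|\le\Big(\frac d{n-1}+\lambda\Big)\|S_{t-1}\| .$$

It follows that $\mathbb E\|\Lambda_{\mathbf a}\|^2\le d\,(d/(n-1)+\lambda)^H$. The second hypothesis gives $\mathbb E\|F_{\mathbf a}\|^2\le n^2(\epsilon+n^{-1/2})^2$. Apply the Cauchy–Schwarz inequality to (5) and compare with (4). ∎

### A.3 Proof of Corollary 3

The group $\mathrm{PSL}_2(\mathbb F_q)$ acts 2-transitively on the projective line. The average of $P_gSP_g^\top$ over the whole group is therefore a combination of $I$ and $J$. When $S\mathbf 1=0$, it equals $\frac{\operatorname{tr}S}{n-1}(I-J)$.

Conjugation is an orthogonal representation of the group, and each of its irreducible components occurs in the regular representation. The eigenvalue bound for the Cayley graph thus gives $\lambda\le2\sqrt{A-1}/A\le2/\sqrt A$.

By Theorem 2, one of $d\,(2d/(n-1))^H$ and $d\,(4/\sqrt A)^H$ is at least $1/(64\epsilon^2)$. This is the lower bound.

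Theorem 1, with $k=1$ and $N=n^2$, attains the second term of $d_*$. For the first term, use the Johnson–Lindenstrauss lemma to choose vectors $\phi(s)$ of dimension $O(\epsilon^{-2}\log n)$ with $|\phi(u)^\top\phi(s)-\mathbb I[u=s]|\le\epsilon$. Put $j=H/2$, and let $s_t$ be the true state at time $t$.

- At time $t\le j$, the model stores $\phi(\mathbf b(s_t))$ in one block for each $\mathbf b\in\mathcal A^{j-t}$. The move $a$ keeps the blocks whose index begins with $a$. The readout for $u$ is $\phi(\mathbf b(u))$ in one fixed block $\mathbf b$.
- At time $t\ge j$, the model stores $\phi(s_j)$ in the block indexed by $(a_{j+1},\dots,a_t)$, and zeros elsewhere. The readout for $u$ has $\phi(\mathbf b^{-1}(u))$ in each block $\mathbf b$.

All these updates are linear, at most $A^{H/2}$ blocks are used, and every error is at most $\epsilon$. ∎

### A.4 Proof of Theorem 4

Let $H_0=\lceil\log_2n\rceil$. A model that tracks at a horizon $H>H_0$ gives one that tracks at horizon $H_0$: fix the last $H-H_0$ moves and absorb them into the readouts. Since $n^{H_0/(H_0+1)}\ge n/2$, it suffices to treat $1\le H\le H_0$.

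Suppose that a model of dimension $1\le d<c\,n^{H/(H+1)}/\log^2n$ tracks at horizon $H$. Set
$$p=2\lceil(H_0+1)\ln n\rceil,\qquad\alpha=\frac{2(d+1)}n,\qquad\kappa=70,\qquad\rho=8\kappa\sqrt{\alpha p},\qquad\beta=\sqrt{2\alpha n}.$$
If $c$ is small and $n$ is large, then
$$\rho\le\tfrac1{100}\,n^{-1/(2H+2)},\qquad\sqrt p\,(4+\beta)\le\sqrt n,\qquad12\kappa H\sqrt{p/n}\le\tfrac1{20}. \tag{6}$$

We use two compact convex sets,
$$\mathcal W=\{w\in[0,2]^n:\ \mathbf 1^\top w=n\},\qquad\mathcal K=\{K:\ 0\preceq K\preceq I,\ K_{uu}\le\alpha\text{ for all }u\},$$
and write $W=\operatorname{diag}(w)$. The entries of any $K\in\mathcal K$ are at most $\alpha$ in absolute value. Its rows and columns have norm at most $\sqrt\alpha$, since $K^2\preceq K$.

Call a distribution on permutations *mixing* if it gives each event $\{a(s_1)=u_1,\dots,a(s_p)=u_p\}$ a probability within $n^{-2p}$ of its probability under the uniform distribution.

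Call a vector $z$ *$B$-flat* if
$$\mathbf 1^\top z=0,\qquad\|z\|\le B\sqrt n,\qquad\|z\|_\infty\le B+B^2 .$$
The sum of a $B$-flat vector and a $B'$-flat vector is $(B+B')$-flat.

#### A.4.1 The Effect of One Random Move

We use Corollary 10.3 of Mackey et al. (2014). Let $(Z_{su})_{s,u\in[n]}$ be symmetric $m\times m$ matrices with sum zero and spectral norms at most $L$. Suppose that $\frac1n\sum_{s,u}Z_{su}^2$ has spectral norm at most $\tau^2$. Then, for a uniform permutation $a$,
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_sZ_{s,a(s)}\Big)\ge x\Big)\le m\exp\Big(\frac{-x^2}{12\tau^2+4\sqrt2Lx}\Big).$$

**Lemma 7.** *Let $G$ have at most $n$ rows and columns $g_1,\dots,g_n$, and let $\mathbf 1^\top z=0$. If $a$ has a mixing distribution, then with probability at least $1-e^{-p}$,*
$$\|GP_az\|\le\kappa\Big(\sqrt{p/n}\,\|G\|\,\|z\|+p\max_u\|g_u\|\,\|z\|_\infty\Big).$$

**Proof.** Put $\tau=\|G\|\|z\|/\sqrt n$ and $L=\max_u\|g_u\|\,\|z\|_\infty$. First let $a$ be uniform, and apply the cited inequality to
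$$Z_{su}=z_s\begin{pmatrix}0&g_u\\g_u^\top&0\end{pmatrix}.$$
It shows that $\|GP_az\|$ exceeds $5\tau\sqrt x+12Lx$ with probability at most $(n+1)e^{-x}$.

Thus $\|GP_az\|$ is stochastically dominated by $5\tau\sqrt V+12LV$, where $V$ is $\ln(n+1)$ plus a standard exponential variable. As $\|V\|_{L^p}\le2p$, the $L^p$ norm of $\|GP_az\|$ is at most $8\tau\sqrt p+24Lp$.

Since $p$ is even, $\|GP_az\|^p$ expands into $n^{2p}$ indicators of events of the kind in the definition of mixing. Each has a coefficient of absolute value at most $L^p$. Passing to a mixing distribution therefore raises the $p$th moment by at most $L^p$, and the $L^p$ norm by at most $L$. Markov's inequality finishes the proof, because $25e<\kappa$. ∎

**Lemma 8.** *Let $K\in\mathcal K$ and $w\in\mathcal W$, and let $z$ be $B$-flat with $B\le\beta+3$. If $a$ has a mixing distribution, then with probability at least $1-(n+2)e^{-p}$,*
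$$(I-J)KWP_az\ \text{ is }\rho B\text{-flat},\qquad\text{and}\qquad\tfrac1n|w^\top P_az|\le4\kappa B\sqrt{p/n}. \tag{7}$$

**Proof.** By (6), $\alpha p\le1$ and $p\|z\|_\infty\le pB(1+B)\le B\sqrt{pn}$. Apply Lemma 7 to $KW$, to each of its $n$ rows, and to $w^\top$. This gives
$$\|KWP_az\|\le4\kappa\sqrt{\alpha p}\,B\sqrt n,$$
$$\|KWP_az\|_\infty\le2\kappa\big(\sqrt{\alpha p}\,B+\alpha p\,(B+B^2)\big)\le\tfrac12\big(\rho B+\rho^2B^2\big),$$
$$|w^\top P_az|\le4\kappa B\sqrt{pn}.$$
Multiplication by $I-J$ does not increase the Euclidean norm and at most doubles the maximum norm. ∎

#### A.4.2 Choosing Moves and Subspaces Together

**Lemma 9.** *For each $a$ in a finite set, let $V_a\in\mathbb R^{n\times d}$, and let $\mathcal G_a$ be a closed subset of $\mathcal K\times\mathcal W$. Suppose that the sets $\mathcal G_a$ cover $\mathcal K\times\mathcal W$. Then there are $K\in\mathcal K$, $w\in\mathcal W$ and a distribution $\nu$ on at most $nd+1$ elements such that, with $U=W\sum_a\nu(a)V_a$,*
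$$KU=U,\qquad Kw=w,\qquad(K,w)\in\mathcal G_a\ \text{ whenever }\nu(a)>0 .$$

**Proof.** Let $\mathcal Q=\{Q:0\preceq Q\preceq I,\ \operatorname{tr}Q\le d+1\}$. For $Q\in\mathcal Q$, let $D$ be diagonal with
$$D_{uu}=\sqrt{\alpha/\max(\alpha,Q_{uu})},$$
and put $K(Q)=DQD$. This is a continuous map from $\mathcal Q$ into $\mathcal K$.

Consider triples $(Q,w,\nu)$ with $Q\in\mathcal Q$, $w\in\mathcal W$ and $\nu$ a distribution. To each one, associate the set of triples $(Q',w',\nu')$ satisfying the following conditions.

1. $Q'$ fixes $w$ and every column of $W\sum_a\nu(a)V_a$.
2. $w'_u=0$ whenever $Q_{uu}>\alpha$.
3. $\nu'(a)=0$ whenever $(K(Q),w)\notin\mathcal G_a$.

This set is nonempty. For the first condition, take the orthogonal projection onto the span of the $d+1$ vectors. For the second, $\operatorname{tr}Q\le\alpha n/2$ implies that at least $n/2$ indices have $Q_{uu}\le\alpha$, and we spread the weight evenly over them. The third can be met because the sets $\mathcal G_a$ cover.

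The set is also convex. The correspondence has a closed graph, because the first condition is a polynomial equation and the premises of the other two are open conditions. Kakutani's theorem (1941) gives a fixed point.

At the fixed point $D_{uu}=1$ whenever $w_u\ne0$. Hence both $D$ and $Q$ fix $w$ and the columns of $U$, and so does $K=DQD$.

Finally, Carathéodory's theorem reduces the support of $\nu$ to at most $nd+1$ of its elements without changing $\sum_a\nu(a)V_a$. ∎

#### A.4.3 The Construction

Let $X$ have rows $c_s^\top$. We construct $K_t\in\mathcal K$, $w_t\in\mathcal W$ and distributions $\nu_t$ on at most $n^2$ moves, such that the matrices
$$U_0=W_0X,\qquad U_t=W_t\sum_a\nu_t(a)\,P_aU_{t-1}C_{t,a}^\top \tag{8}$$
satisfy $K_tU_t=U_t$ and $K_tw_t=w_t$. With $R_t=J+(I-J)K_t$, it follows that
$$R_tU_t=U_t,\qquad R_tw_t=w_t . \tag{9}$$

For each start $s$, and moves $a_j$ in the support of $\nu_j$, define
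$$x_0=nR_0e_s,\qquad x_t=R_tW_tP_{a_t}x_{t-1}.$$
Put $B_t=\rho^t\beta+3$ and $\Delta_t=4\kappa\sqrt{p/n}\sum_{j<t}B_j$. By (6),
$$\Delta_H\le\rho+12\kappa H\sqrt{p/n}\le1/10 .$$
We maintain the following invariant for every vector $x_t$:
$$x_t=\mu\mathbf 1+z,\qquad|\mu-1|\le\Delta_t,\qquad z\text{ is }B_t\text{-flat}. \tag{10}$$

*Stage 0.* Apply Lemma 9 with a single element, $V=X$ and $\mathcal G=\mathcal K\times\mathcal W$. Then $x_0=\mathbf 1+z$ with $z=n(I-J)K_0e_s$. Here $\|z\|\le n\sqrt\alpha\le\beta\sqrt n$ and $\|z\|_\infty\le2\alpha n=\beta^2$, so (10) holds.

*Stage $t\ge1$.* There are at most $n^{2H-1}$ vectors $x_{t-1}$. Call a permutation *good for $(K,w)$* if (7) holds, with $B=B_{t-1}$, for the component $z$ of each of them. Since $n^{2H-1}(n+2)e^{-p}\le1/2$, Lemma 8 gives:

> (∗) For each $(K,w)\in\mathcal K\times\mathcal W$, a permutation drawn from a mixing distribution is good with probability at least $1/2$.

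Assume for now the following property, which is verified in Section A.4.5:

> (∗∗) For each $(K,w)\in\mathcal K\times\mathcal W$, the set $\mathcal A$ contains a good permutation.

Let $\mathcal G_a$ be the set of pairs for which $a$ is good. These sets are closed, and they cover $\mathcal K\times\mathcal W$ by (∗∗). Lemma 9 with $V_a=P_aU_{t-1}C_{t,a}^\top$ gives $K_t$, $w_t$ and $\nu_t$.

Let $x_{t-1}=\mu\mathbf 1+z$, and let $a$ lie in the support of $\nu_t$. By (9),
$$x_t=\mu w_t+\delta\mathbf 1+v,\qquad\delta=\tfrac1nw_t^\top P_az,\qquad v=(I-J)K_tW_tP_az . \tag{11}$$
Because $a$ is good, $|\delta|\le\Delta_t-\Delta_{t-1}$ and $v$ is $\rho B_{t-1}$-flat.

The mean of $x_t$ is $\mu+\delta$, and its remaining component is $\mu(w_t-\mathbf 1)+v$. The vector $\mu(w_t-\mathbf 1)$ is 2-flat, and $\rho B_{t-1}+2\le B_t$. This proves (10) at stage $t$.

#### A.4.4 The Contradiction

Since $\beta\le\rho\sqrt n$, (6) gives
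$$\rho B_{H-1}\le\rho^{H+1}\sqrt n+3\rho\le0.04 .$$
At the last stage, therefore, $\|v\|_\infty\le0.05$ in (11).

Fix a state $u$ with $w_H(u)\ge1$. For every start $s$ and every sequence $\mathbf a$ in the support of $\nu_1\times\dots\times\nu_H$, the corresponding vector $x_H^{s,\mathbf a}$ satisfies
$$\tfrac12\le x_H^{s,\mathbf a}(u)\le3 . \tag{12}$$

Let $\psi_{\mathbf a}=U_0C_{\mathbf a}^\top y_{H,u}$, so that $\psi_{\mathbf a}(s)=w_0(s)\hat f(u,\mathbf a,s)$. The model tracks, so $\psi_{\mathbf a}$ is nonzero, nonnegative at $s^*=\mathbf a^{-1}(u)$, and nonpositive elsewhere. Moreover $\psi_{\mathbf a}=K_0\psi_{\mathbf a}$, which gives
$$\psi_{\mathbf a}(s^*)\le\alpha\|\psi_{\mathbf a}\|_1 . \tag{13}$$

We now compute $\Gamma=e_u^\top U_H\,y_{H,u}$ in two ways, with the moves drawn independently from $\nu_1,\dots,\nu_H$.

Unrolling (8) gives
$$\Gamma=\mathbb E\ e_u^\top W_HP_{a_H}\cdots W_1P_{a_1}\psi_{\mathbf a}\ \ge\ 0,$$
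because each term is a nonnegative multiple of $\psi_{\mathbf a}(s^*)$.

Unrolling (8) with $U_t=R_tU_t$ inserted at every stage gives
$$n\Gamma=\mathbb E\sum_sx_H^{s,\mathbf a}(u)\,\psi_{\mathbf a}(s)\ \le\ \Big(3\alpha-\frac{1-\alpha}2\Big)\,\mathbb E\|\psi_{\mathbf a}\|_1\ <\ 0,$$
by (12), (13) and $\alpha<1/7$. This is a contradiction.

#### A.4.5 The Sets of Moves

It remains to verify (∗∗).

*Part (a).* The set of permutations that are not good is determined by three kinds of data:

- the integers $H$, $d$ and $t$;
- fewer than $H$ lists of at most $n^2$ permutations, namely the supports of the $\nu_j$;
- the $O(Hn^2)$ real entries of $(K_j,w_j)_{j<t}$ and $(K,w)$.

There are $\exp(O(n^3\log^2n))$ choices of the first two kinds. For each choice, the set is determined by the signs of at most $n!\,n^{2H-1}(2n+3)$ polynomials in the real entries, each of degree at most $4H+2$.

A family of $M$ polynomials of degree at most $D$ in $m$ real variables has at most $(CDM)^m$ sign patterns (Warren, 1968; Pollack and Roy, 1993). Hence only $\exp(O(n^3\log^2n))$ sets can arise, over all models and all sets of moves.

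By (∗), any such set that occurs in the construction contains at most half of all permutations. A fixed set of that size contains all $n^4$ sampled moves with probability at most $2^{-n^4}$. By a union bound, with probability at least $1-2^{-n}$, property (∗∗) holds at every stage, for every model and every $H\le H_0$.

*Part (b).* Kassabov (2007) gives generating sets of the symmetric groups, of bounded size, whose Cayley graphs are uniformly expanding. Let $\mathcal A$ be such a set together with its inverses and the identity.

The random walk on the group then has an absolute spectral gap bounded below by a constant $\gamma>0$. So does the walk induced on tuples of distinct states, which is a quotient of it. After $b$ steps, each transition probability of the induced walk is within $(1-\gamma)^b$ of uniform. A product of $b=O(p\log n)=O(\log^3n)$ random moves therefore has a mixing distribution.

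Let $\mathcal A'$ be the set of products of $b$ moves. By (∗), it satisfies (∗∗). A model that tracks $\mathcal A$ at horizon $T=bH_0=O(\log^4n)$ gives a model of the same dimension that tracks $\mathcal A'$ at horizon $H_0$: choose one word for each element of $\mathcal A'$ and multiply the operators along it. Its dimension is therefore $\Omega(n/\log^2n)$. ∎
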